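# Convex Sets with Discrete Sets of Efficient Points in Locally Convex Spaces Ordered by Supernormal Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a complete locally convex space, ordered by a closed supernormal cone, and in it a bounded closed convex set whose efficient points form an infinite discrete set. The space is defined by $\aleph_1$ seminorms and there are continuum many efficient points. Both numbers are the least possible: for a closed supernormal cone, a non-empty bounded complete convex set has either one efficient point or at least continuum many, and in the second case they include an arc if the space is metrizable. The construction also gives a bounded closed convex set in a non-separable $\ell^1$ space whose isolated efficient points are dense in its infinite efficient set, and a compact convex set in a product of continuum many lines whose infinite efficient set contains no arc.

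**Key words.** Supernormal cone, efficient point, domination property, discrete set, arc, maximal measure.

## 1. Introduction

In a convex problem with several criteria one expects to pass from one optimal compromise to another by small changes. In Euclidean spaces this expectation is confirmed by the contractibility theorems of Peleg [11] and Luc [8]. In infinite dimensions, connectedness, arcwise connectedness and contractibility of efficient sets have been proved under further hypotheses, mostly of compactness type [3], [4], [9], [10], [14].

For the existence of efficient points, compactness is not needed. Isac [6] and Postolică [13] showed that boundedness and completeness suffice in any Hausdorff locally convex space ordered by a supernormal cone, and Ha [5] later weakened the condition on the cone. Postolică notes that no geometric description of efficient sets is available in this generality, and observes in Remark 3.2 of [13] that a unique efficient point is exceptional. We ask how far these existence theorems can be strengthened for convex sets: how many efficient points must there be, and must any two of them be joined through efficient points?

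Section 2 gives the positive part of the answer, for closed supernormal cones and convex sets with bounded complete sections. Unless the set has a least element, it has at least continuum many efficient points. Moreover, given countably many continuous seminorms, there is a non-constant path of efficient points which is continuous for these seminorms.

Section 3 contains the main result, which shows that this fails completely for $\aleph_1$ seminorms. In a product of $\aleph_1$ non-separable $\ell^1$ spaces with its usual cone, there is a bounded closed convex set with continuum many efficient points, *every one of which is isolated*, even in the weak topology. The set satisfies all the hypotheses of Theorem 3.3(i) of [13]. We know of no earlier closed convex set with the domination property whose efficient set is discrete and has more than one point. The same construction limits what can be proved for compact sets and in Banach spaces.

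All spaces are real. We write $\mathfrak c$ for the cardinality of the continuum and $\omega_1$ for the first uncountable ordinal. The continuum hypothesis is not used.

## 2. Supernormal Cones and the Size of Efficient Sets

Let $X$ be a Hausdorff locally convex space with dual $X'$, and let $K\subseteq X$ be a convex cone. We write $x\le y$ for $y-x\in K$, and put $K^*=\{f\in X': f\ge 0 \text{ on } K\}$.

**DEFINITION 2.1** ([6], [13]). The cone $K$ is *supernormal* if each continuous seminorm $p$ on $X$ is majorized on $K$ by some $f\in X'$.

Such an $f$ belongs to $K^*$, and a supernormal cone is pointed. **Throughout this section $K$ is closed and supernormal.**

**DEFINITION 2.2.** The *sections* of $A\subseteq X$ are the sets $A\cap(a-K)$, $a\in A$. A point $a\in A$ is *efficient* if its section is $\{a\}$, and $\mathrm{MIN}_K(A)$ denotes the set of efficient points. The set $A$ has the *domination property* if $A\subseteq \mathrm{MIN}_K(A)+K$. It is *$K$-closed* if $A+K$ is closed, and *$K$-bounded* if $A\subseteq B_0+K$ for some bounded set $B_0$.

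**THEOREM 2.1** ([6]; [13], Theorem 3.2 and Remark 3.2). *A non-empty set whose sections are all bounded and complete has the domination property.*

**EXAMPLES.** Let $\Gamma$ be a set of cardinality $\mathfrak c$. In each of the following complete spaces, the *usual cone*, consisting of the non-negative functions, is closed and supernormal.

1. The Banach space $\ell^1(\Gamma)$. On the cone, the norm equals the sum of the coordinates.
2. The space $\mathbb R^\Gamma$ with the product topology.
3. The product $\ell^1(\Gamma)^{\omega_1}$. Its elements are the real functions $x$ on $\omega_1\times\Gamma$ for which all the seminorms
$$p_\xi(x)=\sum_{\gamma\in\Gamma}|x(\xi,\gamma)|,\qquad \xi<\omega_1,$$
are finite. On the cone, $p_\xi$ equals the continuous linear functional $f_\xi(x)=\sum_{\gamma}x(\xi,\gamma)$.

In the next two lemmas, $B\subseteq X$ is non-empty, bounded, complete and convex, and $m(f)=\inf_B f$.

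**LEMMA 2.1.** *If $B$ has no least element, there are $f,g\in K^*$ with $m(f+g)>m(f)+m(g)$.*

*Proof.* Otherwise $m$ is additive on $K^*$. For $f\in K^*$ and $\varepsilon>0$ let
$$S(f,\varepsilon)=\{x\in B: f(x)\le m(f)+\varepsilon\}.$$
Additivity gives $S(f+g,\varepsilon)\subseteq S(f,\varepsilon)\cap S(g,\varepsilon)$, so these sets form a filter base.

Let $p$ be a continuous seminorm and choose $f\in X'$ with $p\le f$ on $K$. If $h\in X'$ and $|h|\le p$, then $f\pm h\in K^*$. Any $x,y\in S(2f,\varepsilon)$ therefore lie in both sets $S(f\pm h,\varepsilon)$. Thus $|(f\pm h)(x-y)|\le\varepsilon$, and so $|h(x-y)|\le\varepsilon$. By the Hahn–Banach theorem, $p(x-y)\le\varepsilon$.

The filter base is therefore Cauchy. Its limit $a\in B$ satisfies $f(a)=m(f)$ for all $f\in K^*$. Since $K$ is closed, $B\subseteq a+K$, a contradiction. ∎

Put $D=B-B$, a bounded convex symmetric set, and
$$W(x,r)=B\cap(x+rD-K)\qquad(x\in B,\ r>0).$$
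These sets are convex and increase with $r$. If $y\in W(x,r)$, then $W(y,s)\subseteq W(x,r+s)$. A *polygonal path* is a continuous map on $[0,1]$ which is affine on each interval of some finite partition.

**LEMMA 2.2.** *Let $x$ be a polygonal path in $B$, let $p$ be a continuous seminorm, and let $r,\eta>0$. There are a polygonal path $y$ in $B$ and $\delta\in(0,r/2]$ such that, for all $t\in[0,1]$,*
$$y(t)\in W(x(t),r/2)\qquad\text{and}\qquad p(w-y(t))\le\eta\ \text{ for all } w\in W(y(t),\delta).$$

*Proof.* Choose $h\in X'$ with $p\le h$ on $K$, and let $M$ bound $p$ and $|h|$ on $D$. Put $\rho=r/4$ and take $\delta\in(0,\rho]$ with
$$\delta(1+2M+3M/\rho)\le\eta .$$
Since $x$ is polygonal, there is a partition $0=t_0<\dots<t_N=1$ such that $x(s)-x(t)\in\delta D$ whenever $s,t$ lie in the same closed interval of the partition. Choose $y_l\in W(x(t_l),\rho)$ with
$$h(y_l)\le\inf\{h(w):w\in W(x(t_l),\rho)\}+\delta ,$$
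and let $y$ interpolate the values $y(t_l)=y_l$ affinely.

Fix $t\in[t_i,t_{i+1}]$. Both $y_i$ and $y_{i+1}$ lie in the convex set $W(x(t),\rho+\delta)$, hence so does $y(t)$. This proves the first assertion.

Let $w\in W(y(t),\delta)$ and $l\in\{i,i+1\}$. Then $w\in W(x(t_l),\rho+3\delta)$. With $\theta=\rho/(\rho+3\delta)$, it follows that
$$\theta w+(1-\theta)x(t_l)\in W(x(t_l),\rho).$$
Since $1-\theta\le3\delta/\rho$, we obtain $h(y_l)\le h(w)+\delta(1+3M/\rho)$. The same bound then holds for $h(y(t))$. Write $w=y(t)+\delta d-k$ with $d\in D$ and $k\in K$. Then
$$p(k)\le h(k)=h(y(t))-h(w)+\delta h(d)\le\delta(1+M+3M/\rho),$$
and $p(w-y(t))\le\delta M+p(k)\le\eta$. ∎

**THEOREM 2.2.** *Let $K$ be closed and supernormal, and let $A$ be a non-empty convex set whose sections are bounded and complete. Suppose that $A$ has no least element. Then there is $f\in K^*$ with the following property. For every sequence $(p_n)$ of continuous seminorms there is a map*
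$$z:[0,1]\to\mathrm{MIN}_K(A)$$
*which is continuous with respect to each $p_n$, and for which $f\circ z$ is continuous and not constant.*

*Proof.* **Case 1: some section $B$ of $A$ has no least element.** Since $\mathrm{MIN}_K(B)\subseteq\mathrm{MIN}_K(A)$, we may work in $B$. Take $f,g$ from Lemma 2.1 and put $c=m(f+g)-m(f)-m(g)>0$. We may assume that $|f|\le p_1\le p_2\le\cdots$.

Choose $u,v\in B$ with $f(u)<m(f)+c/4$ and $g(v)<m(g)+c/4$. Choose $r_0>0$ so that $r_0|f|$ and $r_0|g|$ are at most $c/4$ on $D$. Starting from $x_0(t)=(1-t)u+tv$, Lemma 2.2 gives polygonal paths $x_n$ and numbers $0<r_n\le r_{n-1}/2$ such that $x_n(t)\in W(x_{n-1}(t),r_{n-1}/2)$ and
$$p_n(w-x_n(t))\le 1/n\qquad\text{for } w\in W(x_n(t),r_n),\ n\ge1. \tag{1}$$

Fix $t$ and write
$$x_{l+1}(t)=x_l(t)+\tfrac12r_ld_l-k_l,\qquad d_l\in D,\ k_l\in K .$$
The set $B$ contains all infinite convex combinations of its points, and $\sum_{l\ge n}\frac12r_l\le r_n$. Hence $\sum_{l\ge n}\frac12r_ld_l$ converges to a point of $r_nD$. In particular, the partial sums of $\sum k_l$ are bounded.

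If $q$ is any continuous seminorm and $h\in X'$ majorizes $q$ on $K$, then $\sum q(k_l)\le\sum h(k_l)<\infty$. So $(x_n(t))$ is a Cauchy sequence, with a limit $x(t)\in B$. The series $\sum_{l\ge n}k_l$ then converges too, and its sum lies in $K$. Consequently $x(t)\in W(x_n(t),r_n)$ for every $n\ge0$.

By Theorem 2.1 choose $z(t)\in\mathrm{MIN}_K(B)$ with $z(t)\le x(t)$. This point also lies in every $W(x_n(t),r_n)$. By (1), $x_n\to z$ uniformly with respect to each of the given seminorms, which proves the continuity assertions. Taking $n=0$ gives
$$f(z(0))<m(f)+c/2,\qquad g(z(1))<m(g)+c/2.$$
Therefore $f(z(1))\ge m(f+g)-g(z(1))>m(f)+c/2>f(z(0))$.

**Case 2: for every $x\in A$, the section at $x$ has a least element $\varphi(x)$.** Each $\varphi(x)$ is efficient. As $A$ has no least element, there are two distinct efficient points $a,b$. Put $\psi(t)=\varphi((1-t)a+tb)$. Convexity of $A$ gives
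$$\psi((1-\theta)s+\theta e)\le(1-\theta)\psi(s)+\theta\psi(e)\qquad(s,e,\theta\in[0,1]).$$

Fix $s\in(0,1)$, a continuous seminorm $p$, and $h\in X'$ with $p\le h$ on $K$. The real function $h\circ\psi$ is convex, hence continuous at $s$. For $e\in\{0,1\}$, the vector
$$k_\theta=(1-\theta)\psi(s)+\theta\psi(e)-\psi((1-\theta)s+\theta e)\in K$$
therefore satisfies $p(k_\theta)\le h(k_\theta)\to0$ as $\theta\to0$. Thus $\psi$ is continuous on $(0,1)$.

If $\psi$ had a constant value $w$ on $(0,1)$, closedness of $K$ would give $w\le a$ and $w\le b$, whence $a=w=b$. So $\psi(s)\ne\psi(s')$ for some $0<s<s'<1$. Since $K$ is closed and pointed, some $f\in K^*$ distinguishes these two points. Let $z$ be the restriction of $\psi$ to $[s,s']$, reparametrized. ∎

**COROLLARY 2.2.1.** *Let $K$ be closed and supernormal, and let $A$ be a non-empty convex set with bounded complete sections. Then $\mathrm{MIN}_K(A)$ is a singleton or has at least $\mathfrak c$ points. In the second case it contains an arc if $X$ is metrizable.*

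*Proof.* A least element is the only efficient point. If there is none, $f(\mathrm{MIN}_K(A))$ contains a non-degenerate interval. If $X$ is metrizable, take seminorms $p_n$ defining its topology. Then $z$ is a non-constant continuous path, and its range contains an arc. ∎

**REMARK 2.1.** The corollary also applies in the setting of Theorem 3.3 of [13], where $X$ is quasi-complete and $A$ is non-empty, $K$-bounded and $K$-closed, provided that $A+K$ is convex. Indeed, $A$ and $A+K$ have the same efficient points, and the sections of $A+K$ are closed. They are bounded because $b_0+k\le x$, with $b_0\in B_0$ and $k\in K$, implies $p(k)\le f(k)\le f(x)-f(b_0)$ whenever $f$ majorizes $p$ on $K$.

**REMARK 2.2.** If $A$ is convex and weakly compact and has distinct efficient points $a,b$, then $a$ is not isolated in $\mathrm{MIN}_K(A)$. To see this, choose efficient points $z_t\le x_t=(1-t)a+tb$ for $0<t<1$. None of them equals $a$, since $a\le x_t$ would give $a\le b$. As $t\to0$, every weak cluster point of $z_t$ lies in $A\cap(a-K)=\{a\}$. So $x_t-z_t\in K$ tends weakly to zero, and by supernormality it tends to zero in $X$. Thus isolated points in a non-trivial efficient set can appear only when weak compactness is given up for completeness.

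## 3. Existence Results for Discrete Efficient Sets

We shall build a convex set $Q$ of non-negative functions, determine its maximal points for the pointwise order, and take $A=-Q$. Functions are extended by zero whenever the index set grows, and $e_i$ is the indicator function of the index $i$. Closed convex hulls are taken in the topology of pointwise convergence, so all the hulls below are compact in that topology.

**DEFINITION 3.1.** A *tower* consists of increasing families of index sets $I_\alpha$ and of sets $E_\alpha\subseteq[0,1]^{I_\alpha}$, for $\alpha\le\omega_1$, obtained as follows. We write $Q_\alpha=\overline{\mathrm{conv}}\,E_\alpha$.

* $I_0=\{i_0,i_1\}$ and $E_0=\{ce_{i_0},ce_{i_1}\}$, where $0<c\le1$.
* At step $\alpha<\omega_1$ one selects a set $T_\alpha\subseteq Q_\alpha$ such that
$$\text{no point of }T_\alpha\text{ is majorized by a point of }E_\alpha. \tag{2}$$
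For each $x\in T_\alpha$ one takes a set $J_x$ of new indices, these sets being pairwise disjoint, an index $j_x\in J_x$, and a function $b_x\in[0,1]^{J_x}$ with $b_x(j_x)>0$. With $v_x=x+b_x$, one puts
$$I_{\alpha+1}=I_\alpha\cup\bigcup_{x\in T_\alpha}J_x,\qquad E_{\alpha+1}=E_\alpha\cup\{v_x:x\in T_\alpha\}.$$
* At a limit ordinal, $I_\alpha$ and $E_\alpha$ are the unions of the earlier sets.

By (2) the sets $T_\alpha$ are pairwise disjoint, so the notation $v_x$ is unambiguous. We write $I,E,Q$ for the sets with index $\omega_1$, and $\pi_\alpha$ for the map which sets all coordinates outside $I_\alpha$ equal to zero.

The points of $E$ are called *vertices*. The *rank* $\operatorname{rk}v$ of a vertex is the least $\alpha$ with $v\in E_\alpha$. Its *marker* $j(v)$ is $j_x$ if $v=v_x$, and $i_l$ if $v=ce_{i_l}$. Distinct vertices have distinct markers, and
$$v(j(v))>0,\qquad u(j(v))=0\quad\text{for all vertices }u\ne v\text{ with }\operatorname{rk}u\le\operatorname{rk}v. \tag{3}$$

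The first lemma shows that later steps never destroy the maximality of a vertex.

**LEMMA 3.1.** *Every tower has the following properties.*

(a) *$\pi_\alpha(Q_\beta)=Q_\alpha$ for $\alpha\le\beta\le\omega_1$.*

(b) *If $w\in Q$ and $y\in T_\beta$, there are $\lambda\in[0,1]$ and $u\in Q_\beta$ such that $w=\lambda b_y$ on $J_y$ and $\pi_\beta w=\lambda y+(1-\lambda)u$.*

(c) *Let $w\in Q$, and suppose that $x=\pi_\alpha w$ is an extreme point of $Q_\alpha$. Then either $w=x$, or $x\in T_\beta$ for some $\beta\ge\alpha$ and $w=x+\lambda b_x$ with $0<\lambda\le1$.*

(d) *Every vertex is a maximal point of $Q$.*

*Proof.* (a) We use induction on $\beta$. A point of $E_\beta\setminus E_\alpha$ has the form $v_y$ with $y\in T_\gamma$ and $\alpha\le\gamma<\beta$. Then $\pi_\alpha v_y=\pi_\alpha y\in Q_\alpha$. By linearity and continuity, $\pi_\alpha(Q_\beta)\subseteq Q_\alpha$. Equality holds because $Q_\alpha\subseteq Q_\beta$.

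(b) For a vertex $v$ of rank $\alpha$ put $R_v=\overline{\mathrm{conv}}(E_\alpha\setminus\{v\})$. By compactness,
$$Q_\alpha=\{\lambda v+(1-\lambda)w':\ 0\le\lambda\le1,\ w'\in R_v\}. \tag{4}$$
If $v=v_y$, all elements of $R_v$ vanish on $J_y$. Apply (4) to $\pi_{\beta+1}w\in Q_{\beta+1}$ and take $u=\pi_\beta w'$.

(c) Let $F=\{w'\in Q:\pi_\alpha w'=x\}$. We first note the following fact.

$(*)$ *If $y\in T_\beta$ with $\beta\ge\alpha$, and some $w'\in F$ is not identically zero on $J_y$, then $y\in F$.*

Indeed, (b) gives $x=\lambda\pi_\alpha y+(1-\lambda)\pi_\alpha u$ with $\lambda>0$. Both projections lie in $Q_\alpha$, and $x$ is extreme, so $\pi_\alpha y=x$.

Next we claim that $F\cap T_\beta\subseteq\{x\}$ for all $\beta\ge\alpha$. Otherwise take the least $\beta\geq\alpha$ for which there is $y\in F\cap T_\beta$ with $y\ne x$. The non-zero function $y-x$ is supported in $I_\beta\setminus I_\alpha$, which is the union of the sets $J_{y'}$ with $y'\in T_\gamma$, $\alpha\le\gamma<\beta$. By $(*)$ and the minimality of $\beta$, the function $y$ can be non-zero on such a set only if $y'=x$. So $x\in T_\gamma$ for some $\gamma\in[\alpha,\beta)$, and (b) gives
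$$y=x+\lambda b_x\le v_x\in E_\beta.$$
This contradicts (2) and proves the claim.

By $(*)$ and the claim, either $w$ vanishes outside $I_\alpha$, or $x\in T_\beta$ for some $\beta\ge\alpha$ and $w$ vanishes outside $I_\alpha\cup J_x$. The assertion now follows from (b).

(d) Let $v$ have rank $\alpha$. By (3) and (4), $v$ is the only point of $Q_\alpha$ at which the coordinate $j(v)$ attains its maximum. In particular, $v$ is extreme in $Q_\alpha$. If $w\in Q$ and $w\ge v$, then $\pi_\alpha w\ge v$, and hence $\pi_\alpha w=v$. By (2), $v\notin T_\beta$ for $\beta\ge\alpha$. So $w=v$ by (c). ∎

The remaining difficulty is the last closure. Even if each point of each $Q_\alpha$, $\alpha<\omega_1$, is majorized by a vertex, the set $Q$ might contain new maximal points. We exclude this with the following theorem of Choquet theory.

**THEOREM 3.1** (Bishop–de Leeuw, Mokobodzki; see [12], Sections 4 and 10). *Let $F$ be a compact convex subset of a Hausdorff locally convex space $Y$, and let $z\in F$. Let $\mathcal G$ be the family of minima of finitely many continuous affine functions on $Y$. There is a Radon probability measure $\mu$ on $F$ with barycentre $z$ such that, for every continuous $h:F\to\mathbb R$,*
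$$\int h\,d\mu=\inf\Big\{\int g\,d\mu:\ g\in\mathcal G,\ g\ge h\text{ on }F\Big\}.$$

This is the usual identity $\mu(h)=\mu(\hat h)$ for a maximal representing measure, since the upper envelope $\hat h$ is the infimum of the downward directed family of these functions $g$.

**LEMMA 3.2.** *Suppose that a tower satisfies, for every $\alpha<\omega_1$:*

(i) *$T_\alpha$ is the set of all points of $Q_\alpha$ not majorized by a point of $E_\alpha$;*

(ii) *every point of $Q_\alpha$ has countable support.*

*Then $Q=\bigcup_{\alpha<\omega_1}Q_\alpha$, every point of $Q$ is majorized by a vertex, and the maximal points of $Q$ are exactly the vertices.*

*Proof.* By (i),
$$\text{every point of }Q_\alpha\text{ is majorized by a point of }E_{\alpha+1}. \tag{5}$$
In view of Lemma 3.1(d), it remains to prove the first assertion.

Let $z\in Q$ and let $S$ be its support. For $\alpha<\omega_1$, the set $S\cap I_\alpha$ is the support of $\pi_\alpha z\in Q_\alpha$, so it is countable. Apply Theorem 3.1, with $Y=\mathbb R^I$, to $z$ and the compact convex set
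$$F=\{w\in Q: w=0\text{ outside }S\}.$$
For each $i\in S$ choose functions $g_{i,n}\in\mathcal G$ with $g_{i,n}(w)\ge w(i)^2$ on $F$ and $\int (g_{i,n}(w)-w(i)^2)\,d\mu(w)\to0$. Then
$$\inf_n g_{i,n}(w)=w(i)^2\qquad\text{for }\mu\text{-almost every }w. \tag{6}$$

Each $g_{i,n}$ is concave and depends on finitely many coordinates. We can therefore choose countable ordinals $\gamma_0<\gamma_1<\cdots$ such that the functions $g_{i,n}$ with $i\in S\cap I_{\gamma_l}$ depend only on coordinates in $I_{\gamma_{l+1}}$. Put $\gamma=\sup_l\gamma_l<\omega_1$. Since $I_\gamma=\bigcup_l I_{\gamma_l}$, all the functions $g_{i,n}$ with $i\in S\cap I_\gamma$ depend only on coordinates in $I_\gamma$.

Almost every $w\in F$ satisfies (6) simultaneously for all $i$ in the countable set $S\cap I_\gamma$. We claim that for such a $w$ the point $x=\pi_\gamma w$ is extreme in $Q_\gamma$. Let $x=\frac12(u+u')$ with $u,u'\in Q_\gamma$. Being non-negative, $u$ and $u'$ vanish outside $S\cap I_\gamma$, so they belong to $F$. For $i\in S\cap I_\gamma$,
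$$g_{i,n}(w)=g_{i,n}(x)\ge\tfrac12\big(g_{i,n}(u)+g_{i,n}(u')\big)\ge\tfrac12\big(u(i)^2+u'(i)^2\big).$$
Taking the infimum over $n$, we obtain
$$\Big(\frac{u(i)+u'(i)}2\Big)^2\ge\frac{u(i)^2+u'(i)^2}2 ,$$
which forces $u(i)=u'(i)$. Hence $u=u'$, and the claim is proved.

By (2) and (5), $x\notin T_\beta$ for $\beta>\gamma$. Lemma 3.1(c) now shows that $w$ vanishes outside $I_{\gamma+1}$. This holds for almost every $w$, so
$$z(i)=\int w(i)\,d\mu(w)=0\qquad\text{for every }i\notin I_{\gamma+1}.$$
Thus $z=\pi_{\gamma+1}z\in Q_{\gamma+1}$. ∎

We come to the main result.

**THEOREM 3.2.** *Let $|\Gamma|=\mathfrak c$, and let $K$ be the usual cone of $X=\ell^1(\Gamma)^{\omega_1}$. There is a bounded, complete, convex and $K$-closed set $A\subseteq X$ such that:*

(i) *$\mathrm{MIN}_K(A)$ has exactly $\mathfrak c$ points, and $A\subseteq\mathrm{MIN}_K(A)+K$;*

(ii) *for each $a\in\mathrm{MIN}_K(A)$ there is a functional in $X'$ which equals $1$ at $a$ and is at most $0$ at every other efficient point.*

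*In particular, $\mathrm{MIN}_K(A)$ is discrete, both in the topology of $X$ and in its weak topology.*

*Proof.* We build a tower with $c=1$ and with $T_\alpha$ as in Lemma 3.2(i). Each index will receive a *label*, which is a countable ordinal. Let $p_\xi(w)$ be the sum of $|w(i)|$ over the indices $i$ with label $\xi$. We maintain three conditions: $|I_\alpha|\le\mathfrak c$; all labels in $I_\alpha$ are at most $\alpha$; and every vertex $v$ satisfies
$$p_\xi(v)=1\ \text{ for }\xi\le\operatorname{rk}v,\qquad p_\xi(v)=0\ \text{ for }\xi>\operatorname{rk}v,\qquad v(j(v))=1. \tag{7}$$
Give $i_0$ and $i_1$ the label $0$. The conditions then hold at $\alpha=0$, and they pass to limit ordinals.

Suppose that they hold at $\alpha<\omega_1$. Each set $\{p_\xi\le1\}$ is convex and pointwise closed, so it contains $Q_\alpha$. Only countably many labels occur in $I_\alpha$. Hence every point of $Q_\alpha$ has countable support, and $|Q_\alpha|\le\mathfrak c^{\aleph_0}=\mathfrak c$.

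For $x\in T_\alpha$, let $J_x$ consist of one new index $j_{x,\xi}$ with label $\xi$ for each $\xi\le\alpha+1$. Put
$$b_x(j_{x,\xi})=1-p_\xi(x),\qquad j_x=j_{x,\alpha+1}.$$
Since $p_\xi(x)=0$ for $\xi>\alpha$, we have $b_x(j_x)=1$, and $v_x$ satisfies (7). The other two conditions also hold at $\alpha+1$. This completes the recursion.

The set $T_0$ is the open segment between $e_{i_0}$ and $e_{i_1}$. It follows that $|E|=|I|=\mathfrak c$. By Lemma 3.2, $E$ is the set of maximal points of $Q$, and every point of $Q$ is majorized by a point of $E$.

Identify $I$ with a subset of $\omega_1\times\Gamma$ in such a way that the first component of an index is its label. Then the $p_\xi$ are the seminorms of Example 3, and $Q$ is a bounded convex subset of $X$. It is pointwise compact, hence closed in $X$, hence complete. Moreover,
$$Q-K=X\cap\big(Q-\mathbb R_+^{\omega_1\times\Gamma}\big),$$
and the set in parentheses is pointwise closed, being the sum of a compact set and a closed set. Thus $A=-Q$ is bounded, complete, convex and $K$-closed. We have $\mathrm{MIN}_K(A)=-E$, and (i) holds.

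For a vertex $v$ of rank $\alpha$, define $\varphi_v\in X'$ by
$$\varphi_v(w)=w(j(v))-f_{\alpha+1}(w).$$
By (7), $\varphi_v(v)=1$. Let $u$ be another vertex. If $\operatorname{rk}u\le\alpha$, both terms of $\varphi_v(u)$ vanish, by (3) and (7). If $\operatorname{rk}u>\alpha$, then $\varphi_v(u)=u(j(v))-1\le0$. So $-\varphi_v$ is the functional required in (ii) for $a=-v$. ∎

**REMARK 3.1.** By Corollary 2.2.1, no such example, for a closed supernormal cone, has fewer than $\mathfrak c$ efficient points or lies in a space defined by fewer than $\aleph_1$ seminorms. Conversely, Theorem 3.2 shows that the sequence of seminorms in Theorem 2.2 cannot be replaced by a family of $\aleph_1$ seminorms.

The same set can be viewed in two other spaces.

**COROLLARY 3.2.1.** *Let $|\Gamma|=\mathfrak c$. There is a convex set $A\subseteq[-1,0]^\Gamma$, compact in $\mathbb R^\Gamma$, which has the domination property and $\mathfrak c$ efficient points for the pointwise order, and such that:*

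(i) *in $\mathbb R^\Gamma$, every non-empty compact connected set of efficient points is a singleton; in particular, the efficient set contains no arc;*

(ii) *in the Banach space $\ell^\infty(\Gamma)$, any two distinct efficient points are at distance $1$.*

*Proof.* Take $A=-Q$ from the preceding proof, and this time identify $I$ with $\Gamma$. Assertion (ii) follows from (3) and (7).

For (i), let $N\subseteq E$ be countable. If a vertex $v$ lies in the pointwise closure $\overline N$, then $j(v)$ belongs to the support of some point of $N$. These supports are countable and markers are distinct, so $\overline N\cap E$ is countable.

Suppose that $C\subseteq E$ is compact and connected and has more than one point. Some coordinate maps $C$ onto a non-degenerate compact interval. Choose a countable set $N\subseteq C$ whose image is dense in this interval. The compact set $\overline N\subseteq C$ is then mapped onto the whole interval, although it is countable. This is a contradiction. ∎

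**REMARK 3.2.** Part (i) shows that compactness of $A$ cannot replace metrizability in Corollary 2.2.1. The space in (ii) is the space of all bounded functions on an interval, whose cone is given in Remark 2.2 of [13] as an example of a normal cone that is not supernormal. So the arc in Corollary 2.2.1 is lost if supernormality is weakened to normality, even for a bounded closed convex set with the domination property in a Banach space.

In a Banach space with a closed supernormal cone, the arcs given by Corollary 2.2.1 may all lie in a nowhere dense part of the efficient set.

**THEOREM 3.3.** *Let $|\Gamma|=\mathfrak c$, and let $K$ be the usual cone of $\ell^1(\Gamma)$. There is a bounded, closed, convex and $K$-closed set $A\subseteq\ell^1(\Gamma)$ such that $\mathrm{MIN}_K(A)$ has $\mathfrak c$ isolated points, and these are dense in $\mathrm{MIN}_K(A)$.*

*Proof.* Write $\|\cdot\|$ for the $\ell^1$ norm. We build a tower with $c=1/2$. Let $T_\alpha$ consist of all $x\in Q_\alpha$ with $\|x\|<1$ which are not majorized by a point of $E_\alpha$. Put
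$$J_x=\{j_x\},\qquad b_x=\tfrac12(1-\|x\|)\,e_{j_x}.$$
Every vertex then satisfies
$$\varepsilon(v):=1-\|v\|=v(j(v))>0. \tag{8}$$
Hence $Q$ lies in the unit ball of $\ell^1(I)$, and its points have countable supports. By Lemma 3.1(a), $Q=\bigcup_{\alpha<\omega_1}Q_\alpha$. As in the proof of Theorem 3.2, $|E|=|I|=\mathfrak c$. After identifying $I$ with $\Gamma$, we see in the same way that $A=-Q$ is bounded, closed, convex and $K$-closed.

Every point of $Q$ of norm less than $1$ is majorized by a vertex, and every point of norm $1$ is maximal. By Lemma 3.1(d), the set of maximal points is $E\cup C$, where $C=\{z\in Q:\|z\|=1\}$.

Let $v\in E$. Its distance from any point of $C$ is at least $\varepsilon(v)$. For another vertex $u$, (3) and (8) give
$$\|u-v\|\ge\min\{\varepsilon(u),\varepsilon(v)\},\qquad \|u-v\|\ge|\varepsilon(u)-\varepsilon(v)|.$$
Adding these inequalities, we get $2\|u-v\|\ge\varepsilon(v)$. So $v$ is isolated in $E\cup C$.

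Finally, let $z\in C$, $v_0\in E_0$ and $0<t<1$. The point $x_t=(1-t)z+tv_0$ has norm $1-t/2$, so it is majorized by a vertex $u_t$. Then
$$\|u_t-x_t\|=\|u_t\|-\|x_t\|<t/2.$$
Hence $u_t\to z$ as $t\to0$, and $E$ is dense in $E\cup C$. ∎

**REMARK 3.3.** The device of treating each point not yet covered by adding a vector on a fresh coordinate, transfinitely often, is due to Klee [7], who used it to construct discrete Chebyshev sets in large $\ell^1$ spaces. Here the set to be covered grows by convexification and closure at each step, and this is why Lemmas 3.1 and 3.2 are needed.

The iteration in Theorem 2.2 is in the spirit of parametric variational principles [2]. De Bernardi and Veselý [1] used such a principle to obtain paths of support points in Banach spaces. Supernormality lets us run the iteration without a norm and without a base for the cone.

**REMARK 3.4.** Two questions are not settled here. We do not know whether a set with infinitely many isolated efficient points, dense in its efficient set as in Theorem 3.3, exists in the separable space $\ell^1$. Also, the least number of real criteria for which a compact convex set can have several efficient points but no arc of them lies between $\aleph_1$ and $\mathfrak c$, by Corollaries 2.2.1 and 3.2.1. We do not know its value when the continuum hypothesis fails.

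## References

1. De Bernardi, C. and Veselý, L. (2009), On Support Points and Support Functionals of Convex Sets, *Israel J. Math.* **171**, 15–27.
2. Georgiev, P. G. (2005), Parametric Borwein–Preiss Variational Principle and Applications, *Proc. Amer. Math. Soc.* **133**, 3211–3225.
3. Ginchev, I. (2011), Arcwise Connectedness of Efficient Sets, *Commun. Math. Anal.* **10**(2), 1–17.
4. Gong, X. H. (1994), Connectedness of Efficient Solution Sets for Set-Valued Maps in Normed Spaces, *J. Optim. Theory Appl.* **83**, 83–96.
5. Ha, T. X. D. (1994), On the Existence of Efficient Points in Locally Convex Spaces, *J. Global Optim.* **4**, 265–278.
6. Isac, G. (1983), Sur l'existence de l'optimum de Pareto, *Riv. Mat. Univ. Parma* (4) **9**, 303–325.
7. Klee, V. (1981), Dispersed Chebyshev Sets and Coverings by Balls, *Math. Ann.* **257**, 251–260.
8. Luc, D. T. (1985), Structure of the Efficient Point Set, *Proc. Amer. Math. Soc.* **95**, 433–440.
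9. Luc, D. T. (1990), Contractibility of Efficient Point Sets in Normed Spaces, *Nonlinear Anal.* **15**, 527–535.
10. Makarov, E. K., Rachkovski, N. N. and Song, W. (2000), Arcwise Connectedness of Closed Efficient Point Sets, *J. Math. Anal. Appl.* **247**, 377–383.
11. Peleg, B. (1972), Topological Properties of the Efficient Point Set, *Proc. Amer. Math. Soc.* **35**, 531–536.
12. Phelps, R. R. (2001), *Lectures on Choquet's Theorem*, 2nd ed., Lecture Notes in Math. 1757, Springer-Verlag.
13. Postolică, V. (1993), New Existence Results for Efficient Points in Locally Convex Spaces Ordered by Supernormal Cones, *J. Global Optim.* **3**, 233–242.
14. Zheng, X. Y. (2000), Contractibility and Connectedness of Efficient Point Sets, *J. Optim. Theory Appl.* **104**, 717–737.
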